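\documentclass[letterpaper, 12 pt, onecolumn, conference]{ieeeconf}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\begin{document}

\title{Concurrent Learning from Desired Regressors in Euler Lagrange Systems: A Sharp Bandwidth Threshold for Exact Parameter Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much feedback is needed to learn the parameters of an Euler Lagrange system from a finite maneuver when the controller knows only the regression matrix along the desired trajectory and the usual bounds on the dynamics. Let the bandwidth with which the controller reacts to errors of size $\exp(-L)$ be proportional to a nondecreasing function $\kappa(L)$ of regular, at most polynomial, growth. The answer is decided by the integral $\int^\infty dL/(\kappa\ln\kappa)$. If it converges, and the desired regressor is finitely exciting and smooth near the recording instants, a position feedback controller makes the tracking and parameter errors exactly zero before the maneuver ends, semi--globally. Position noise of small amplitude $s$ then causes errors of order $s$ times a power of $\ln(1/s)$. If the integral diverges, then for systems with at least three joints and smooth maneuvers in which one joint keeps a positive speed, no stable controller attains either goal on the whole uncertainty class, even with velocity measurements and an arbitrary estimator. This excludes every Lipschitz controller. When both sets of hypotheses hold and the bandwidth is a large constant $k$, the minimax parameter error is $\exp(-\Theta(k\ln k))$.
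\end{abstract}

\section{Introduction}

Concurrent learning replaces persistent excitation by a rank condition on recorded data \cite{CJ,PKD}. For Euler Lagrange (EL) systems it yields exponential parameter convergence when velocities are measured and the actual motion is exciting \cite{PY,CP}. With position measurements alone, \cite{Kam} obtains ultimately bounded errors.

Zergeroglu, Tatlicioglu and Obuz \cite{ZTO} proposed to remove both requirements at once. Following the desired compensation approach of \cite{SH,ZDHD}, they pair recorded torques with the regressor of the \emph{desired} trajectory. No velocity is then needed, and the rank condition can be checked off--line. The difficulty is that a recorded torque contains a residual caused by the tracking error at the time of recording. The analysis in \cite{ZTO} bounds this stored residual by the present tracking error, which is not valid, since only the latter can decay. It has thus remained open whether a history stack of this kind can be made exact, and at what cost.

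An exact record is obtained if the tracking error is driven to zero in finite time. Sliding modes \cite{Lev} do this with discontinuous or fractional power feedback, and prescribed time designs \cite{Song} with unbounded linear gains. Signum based integral feedback gives exponential tracking from positions \cite{RISE}. Finite time convergence is impossible for a Lipschitz differential equation \cite{BB}, but this does not settle the question for controllers that store data. Indeed, Lipschitz feedback with memory can be deadbeat when the model is known \cite{Kar}.

This work locates the boundary for causal controllers with arbitrary memory. Under the hypotheses of Section \ref{model}, exact learning is possible with bandwidth profile $\kappa$ if and only if
\begin{equation}
\mathcal I(\kappa)\triangleq\int_0^\infty\frac{dL}{\kappa(L)\ln\kappa(L)}<\infty . \label{test}
\end{equation}
Theorem \ref{lower} proves necessity, with full state feedback allowed, by constructing two time--invariant EL systems that have different parameters and identical closed loop signals. Theorem \ref{upper} proves sufficiency with position feedback. Theorem \ref{fixed} gives the optimal accuracy at a fixed bandwidth. To our knowledge, neither the threshold nor this accuracy law has appeared before.

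The design uses the internal model principle \cite{FW}, short alternating phases of estimation and control as in \cite{Mil}, and increasing gains on shrinking intervals as in \cite{CN}.

\section{Dynamic Model and Properties}\label{model}

Consider the fully actuated system
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau,\qquad q\in\mathbb R^n, \label{plant}
\end{equation}
where $C$ is formed from the Christoffel symbols of $M$, $G$ is the gradient of a potential, and $F_d$ is constant. The symbol $|\cdot|$ denotes the Euclidean or induced norm. Time ranges over $J$, which is $[0,T]$ or $[0,\infty)$.

The designer is given positive constants $m_1,m_2,\zeta,R$, an initial guess $\theta_0\in\mathbb R^p$, a desired trajectory $q_d\in C^2$ with $q_d,\dot q_d,\ddot q_d$ bounded, and a bounded continuous matrix $Y_d(t)\in\mathbb R^{n\times p}$. Only the following is known about \eqref{plant}.

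\begin{property}\label{p1}
$M$ is symmetric and $m_1I\le M(q)\le m_2I$.
\end{property}

\begin{property}\label{p2}
$M$ and $G$ are $\zeta$--Lipschitz, $|F_d|\le\zeta$, $|C(q,v)|\le\zeta|v|$, and $|C(q,v)-C(q',v)|\le\zeta|q-q'||v|$.
\end{property}

\begin{property}\label{p3}
For a constant $\theta\in\mathbb R^p$ and all $t\in J$,
\[
M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+G(q_d)+F_d\dot q_d=Y_d(t)\theta .
\]
\end{property}

Put $e\triangleq q_d-q$. A model with these properties, together with its initial state, is called \emph{admissible} if
\[
x_0\triangleq|e(0)|+|\dot e(0)|+|\theta-\theta_0|\le R .
\]
A controller is any causal map from the error signal to the torque. It is \emph{stable} if there are constants $C_0,\bar\tau\ge1$ such that, for every admissible system, the closed loop has a unique solution on each initial subinterval of $J$, and
\begin{equation}
|e|+|\dot e|\le C_0x_0\ \text{ on }J,\qquad |\tau|\le\bar\tau\ \text{ on }[0,T]. \label{stable}
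\end{equation}
An estimator is any function of the recorded signals $q$ and $\tau$.

A \emph{profile} is a nondecreasing function $\kappa:[0,\infty)\to[2,\infty)$ such that $\kappa(L)/(1+L)^a$ is nonincreasing for some $a\ge0$. A profile is continuous and satisfies
\begin{equation}
\kappa(L+x)\le(1+x)^a\kappa(L),\qquad x\ge0. \label{growth}
\end{equation}

\begin{definition}\label{band}
Let $k(s)=K\kappa(\ln(1/s))$ for $0<s\le1$, where $K\ge1$. A controller has \emph{bandwidth} $k(\cdot)$ if the following holds whenever $0\le t'\le t\le t'+1/k(s)$. If two error signals coincide on $[0,t']$, and on $[t',t]$ differ by at most $s$ in position and $sk(s)$ in velocity, then the two torques at time $t$ differ by at most $sk(s)^2$. We say that the controller has profile $\kappa$ if this holds for some $K$.
\end{definition}

Thus the controller needs a time of order $1/k(s)$ to undo an unexpected displacement of size $s$. The property is preserved when $K$ is increased. Some examples are as follows.
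\begin{itemize}
\item PD feedback with gains $k^2/2$ and $k/2$ has constant bandwidth $k$.
\item Every controller that is Lipschitz from $C^1$ to $L^\infty$ has a constant bandwidth.
\item Every algorithm with latency $1/k$, continuous or not, has constant bandwidth $k$.
\item Position feedback with modulus of continuity $s(1+\ln(1/s))^{2a}$ has profile $2(1+L)^a$.
\end{itemize}

The design needs only an off--line rank condition and local smoothness.

\begin{assumption}\label{FE}
There are instants $0<t_1<\dots<t_N<T$, near which $Y_d$ is $C^\infty$, such that $\sum_iY_d(t_i)^TY_d(t_i)>0$.
\end{assumption}

The next assumption is used only for lower bounds. Write $q=(q_1,q_\perp)$.

\begin{assumption}\label{path}
We have $n\ge3$ and $\dot q_{d,1}>0$ on $(0,T]$. There are a unit vector $w\in\mathbb R^p$ and smooth compactly supported functions $\gamma,P$ on $\mathbb R$ such that
\[
q_{d,\perp}=\gamma(q_{d,1}),\qquad Y_dw=P(q_{d,1})\qquad\text{on }[0,T].
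\]
Some nominal model satisfies Properties \ref{p1}--\ref{p3} with $\theta=\theta_0$, and its $G$ is $(\zeta-2\delta)$--Lipschitz for some $\delta>0$.
\end{assumption}

If $q_d$ and $Y_d$ are smooth and $\dot q_{d,1}>0$ on $[0,T]$, then $\gamma$ and $P$ exist for every $w$. An example that starts from rest is given in Remark \ref{source}. Throughout, $c$ denotes a positive constant that may change from line to line. It does not depend on $K$, on the stage index, or on the admissible system.

\section{Limits of Full--state Feedback Control}\label{fsfb}

We perturb the potential of the nominal model step by step, always just ahead of the robot, so that the robot never touches the desired path. The model on that path can then be altered without changing any measurement.

\subsection{Error System Development}

Let Assumption \ref{path} hold with $J=[0,T]$, and fix a stable controller with bandwidth $k(\cdot)$. Take $K$ large, and in particular $k(1)^2\ge\bar\tau$. The offset from the path is
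\[
\nu(q)\triangleq q_\perp-\gamma(q_1).
\]
Call a potential $W\in C^1$ \emph{silent} if it vanishes near $\{\nu=0\}$ and $\nabla W$ is $\delta$--Lipschitz. Adding a silent potential to the nominal model preserves Properties \ref{p1}--\ref{p3} with $\theta=\theta_0$.

Start all these models from one state with $e_1(0)=0$, $|e_\perp(0)|=\epsilon\le R/2$ and $\dot e(0)=0$. Then $|e|+|\dot e|\le r\triangleq C_0\epsilon$, and
\[
|\nu(q(t))|\ge|e_\perp|-c|e_1|\ge\epsilon(1-ct).
\]
Hence there is $t_*\in(0,T/3)$, independent of $\epsilon$, such that
\begin{equation}
|\nu(q(t))|\ge\epsilon/2\qquad\text{on }[0,3t_*]. \label{base}
\end{equation}
Let $2v$ be the minimum of $\dot q_{d,1}$ on $[t_*,T]$, and take $r<\min\{v,vt_*,1/2\}$. Then
\begin{equation}
\dot q_1\ge v\ \text{ on }[t_*,T],\qquad q_1(t')<q_1(t)\ \text{ if } t'<t\text{ and }t\ge2t_*. \label{mono}
\end{equation}

We now describe one step. Let $q^0$ be the trajectory for a silent potential $W$. Let $I=[T_0,T_0+h]\subset[2t_*,T]$, and suppose that
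\begin{equation}
s_*=\rho^7,\qquad h=\mu/k(s_*),\qquad 0<\rho\le h^5,\qquad \eta=\rho h^2, \label{scales}
\end{equation}
where $\mu\le1/2$ is a small constant. On $I$ the trajectory is a graph $q_\perp=g(q_1)$ with $|g'|\le c$ and, almost everywhere, $|g''|\le c\bar\tau\le c/\rho$.

Choose a cutoff $\phi(q_1)\in[0,1]$ that vanishes outside $q_1^0(I)$ and wherever $|g-\gamma|\le\rho$. Let it equal one wherever $|g-\gamma|\ge2\rho$, except within $\rho$ of the ends of $q_1^0(I)$. A product of three rescaled smooth cutoffs does this with $|\phi'|\le c/\rho$ and $|\phi''|\le c/\rho^2$. Fix also a smooth $\omega:\mathbb R^{n-1}\to[0,1]$ that equals one near zero and vanishes outside the ball of radius $1/2$. Define
\[
\Psi(q)\triangleq\phi(q_1)\,\omega(\xi/\rho)\,\xi,\qquad \xi=q_\perp-g(q_1).
\]
Then $\Psi=0$ where $|\nu|<\rho/2$, and $D\Psi$ is bounded by $c$ and is $(c/\rho)$--Lipschitz.

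For $f\in\mathbb R^{n-1}$ with $|f|\le\eta$, adding $f^T\Psi$ to $W$ raises the Lipschitz constant of the gradient by at most $ch^2$. Suppose that these potentials are still silent. Denote their trajectories by $q^f$, and put $\nu_f(t)=\nu(q^f(t))$. By \eqref{mono} and uniqueness, $q^f=q^0$ on $[0,T_0]$. The size of the later response is measured by the nondecreasing function
\[
\Gamma(t)\triangleq\int_{T_0}^t(t-\sigma)\,\phi(q^0_1(\sigma))\,d\sigma .
\]

\begin{lemma}\label{response}
If $\epsilon$ and $\mu$ are small enough, independently of $K$, $W$ and $I$, then for $T_0\le t\le\min\{T_0+2h,T\}$ and $|f|,|f'|\le\eta$,
\begin{align}
|\nu_f(t)-\nu_0(t)|&\le c\,(\Gamma(t)|f|+s_*), \label{resp1}\\
|\nu_f(t)-\nu_{f'}(t)|&\ge\frac{\Gamma(t)}{2m_2}|f-f'|-cs_*. \label{resp2}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}. From now on $\epsilon$ and $\mu$ are fixed.

\subsection{Identifiability Analysis}

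\begin{theorem}\label{lower}
Let Assumption \ref{path} hold with $J=[0,T]$, and let $\mathcal I(\kappa)=\infty$. For every stable controller with profile $\kappa$, there are two admissible systems with different parameter vectors whose signals $q$ and $\tau$ coincide on $[0,T]$. Their common trajectory never meets the desired path on $[0,T]$. Hence neither exact identification nor exact tracking by time $T$ is possible for all admissible systems.
\end{theorem}

\begin{proof}
\emph{Scales.} By \eqref{growth}, there is $L_0$ such that $\exp(-L)\le[\mu/(K\kappa(7L))]^5$ for all $L\ge L_0$. Starting from $T_0=2t_*$, set
\[
\rho_j=\exp(-L_j),\quad h_j=\frac{\mu}{K\kappa(7L_j)},\quad L_{j+1}=L_j+5\ln\frac1{h_j},\quad T_{j+1}=T_j+h_j .
\]
Then \eqref{scales} holds at every stage, $h_{j+1}\le h_j$, and $\rho_{j+1}=\rho_jh_j^5\ge\rho_j^2$. For a constant $c_K$ depending on $K$,
\[
\int_{L_j}^{L_{j+1}}\frac{dL}{\kappa(7L)\ln\kappa(7L)}\le\frac{5\ln(1/h_j)}{\kappa(7L_j)\ln\kappa(7L_j)}\le c_Kh_j .
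\]
Since $L_j\to\infty$ and $\mathcal I(\kappa)=\infty$, we get $\sum h_j=\infty$. Let $m$ be the first index with $T_{m+1}\ge T$, and put $I_j=[T_j,T_{j+1}]\cap[0,T]$.

\emph{Induction.} For each $j\le m$ we construct a silent potential whose trajectory satisfies
\begin{itemize}
\item[(a)] $|\nu|\ge\rho_j^7$ on $[0,T_j]$;
\item[(b)] $|\nu|\ge\rho_j^3$ on $I_j$;
\item[(c)] if $j<m$, then $|\nu|\ge2\rho_j$ on a subset of $I_j$ of measure at least $3h_j/4$.
\end{itemize}
For $j=0$ and large $K$, the potential $W=0$ works by \eqref{base}. Each step adds one term $f^T\Psi$. The total Lipschitz constant of the added gradients is at most $c\sum_{j<m}h_j^2\le cTh_0\le\delta$ for large $K$. Therefore all the potentials under consideration are silent.

Assume (a)--(c) for some $j<m$, and write $\rho=\rho_j$, $h=h_j$. Draw $f$ uniformly from the finite set
\[
\{f\in s_*\mathbb Z^2\times\{0\}^{n-3}:\ |f|\le\eta\}.
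\]
Let $s_*\le b\le1$ and $\Gamma(t)>0$. By \eqref{resp2}, the values of $f$ for which $|\nu_f(t)|\le b$ form a set of diameter at most $cb/\Gamma(t)$. Since $\Gamma\le1$, counting grid points gives
\begin{equation}
\Pr\{|\nu_f(t)|\le b\}\le c\left(\frac{b}{\eta\Gamma(t)}\right)^2. \label{prob1}
\end{equation}
Each $\nu_f$ is $c$--Lipschitz in time. On a subinterval of $I_j\cup I_{j+1}$ where $\eta\Gamma\ge\lambda$, a union bound over a time grid of spacing $b$ therefore gives, for small $b$,
\begin{equation}
\Pr\{|\nu_f|\le b\text{ somewhere on the subinterval}\}\le cb/\lambda^2. \label{prob2}
\end{equation}

Consider first $I_j$. While $\eta\Gamma$ is below a sufficiently small fixed multiple of $\rho^3$, (b) and \eqref{resp1} give $|\nu_f|\ge\rho^3/2$. On the rest of $I_j$, apply \eqref{prob2} with $b=\rho^7$. Thus (a) fails at stage $j+1$ with probability at most $c\rho$.

Consider next $I_{j+1}$. By (c), $\phi(q_1^0)=1$ on a set of measure at least $3h/4-2\rho/v\ge h/2$. Hence $\Gamma\ge h^2/8$ on $I_{j+1}$, that is,
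\[
\eta\Gamma\ge\rho_{j+1}/(8h).
\]
Applying \eqref{prob2} with $b=\rho_{j+1}^3\ge s_*$ shows that (b) fails with probability at most $c\rho_{j+1}$. Applying \eqref{prob1} with $b=2\rho_{j+1}$, integrating over $I_{j+1}$ and using Markov's inequality shows that (c) fails with probability at most $ch^2$. For large $K$ the three probabilities sum to less than one. Some $f$ therefore completes the step.

\emph{The second system.} We now have a silent $W$ whose trajectory satisfies $|\nu|\ge d\triangleq\rho_m^7$ on $[0,T]$. Let
\[
A(x)=-\int_x^\infty\bigl(P_1+P_\perp^T\gamma'\bigr),\qquad
W^*(q)=\vartheta\,\omega(\nu/d)\bigl[A(q_1)+P_\perp(q_1)^T\nu\bigr].
\]
Direct differentiation on $\nu=0$ gives $\nabla W^*(q_d)=\vartheta Y_dw$. The gradient of $W^*$ is $(c\vartheta/d^2)$--Lipschitz. Take $\vartheta$ to be a sufficiently small fixed positive multiple of $d^2$. Then the model with added potential $W+W^*$ is admissible and has parameter vector $\theta_0+\vartheta w$. Since $W^*$ vanishes near the trajectory already constructed, that trajectory also solves the second closed loop. Uniqueness completes the proof.
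\end{proof}

Waiting after the maneuver need not help.

\begin{corollary}\label{forever}
Let the hypotheses of Theorem \ref{lower} hold with $J=[0,\infty)$ instead. Suppose also that $q_d$ is smooth near $T$, that $\dot q_{d,1}\ge0$ for all $t$, and that $Y_d(t)w=0$ for $t\ge T'$, where $T'<T$. Then the two systems can be chosen to have the same signals for all time. No estimate converges to the true parameters for both.
\end{corollary}

\begin{proof}
Choose $\gamma$ to describe the path up to some $T''>T$, and choose $P=0$ to the right of $q_{d,1}(T')$. Take $r$ smaller than both $q_{d,1}(T'')-q_{d,1}(T)$ and $q_{d,1}(T)-q_{d,1}(T')$. Every $\Psi$ is supported in $q_1\le q_{d,1}(T)+r$, so it vanishes near the entire desired path. The potential $W^*$ is supported in $q_1\le q_{d,1}(T')$. Hence Property \ref{p3} holds for all $t$ for both systems. By \eqref{stable}, the trajectory does not return to the support of $W^*$ after time $T$.
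\end{proof}

\begin{remark}\label{source}
Take three decoupled masses with viscous friction as the nominal model. Let joint 1 move smoothly from rest to rest, with positive speed on $(0,T+1)$. Let joints 2 and 3 make smooth nonconstant moves within a compact subinterval of $(0,T)$, and let $w$ select the friction coefficient of joint 2. Assumptions \ref{FE} and \ref{path} and the additional hypotheses of Corollary \ref{forever} then hold. The constructed models are also linear in $\theta$ away from the path. If $Y$ is the nominal regressor and $\bar W$ is the added potential, then
\[
Y+\bigl[\nabla\bar W-Y(\theta-\theta_0)\bigr]\theta^T/|\theta|^2
\]
is a regressor for the new model, and it equals $Y_d$ along $q_d$. Implemented causally with fixed gains, the controllers of \cite{ZTO} have a constant bandwidth on $[0,T]$, which is all that the proof uses. Consequently the exponential estimates in Theorems 1 and 2 of \cite{ZTO} cannot hold for all models covered by their hypotheses, even locally.
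\end{remark}

\section{Output Feedback Control}\label{ofb}

We now assume $\mathcal I(\kappa)<\infty$ and Assumption \ref{FE}. The number of joints is arbitrary. The only measurement is $y$, which equals $e$ in the absence of noise.

\subsection{Error System Development \& Controller Design}

Subtracting \eqref{plant} from Property \ref{p3} and using Property \ref{p2} gives
\begin{equation}
M(q)\ddot e=Y_d\theta-\tau+\chi,\qquad |\chi|\le c(1+|\dot e|)(|e|+|\dot e|). \label{err}
\end{equation}
The desired regressor supplies a local model of the unknown load $Y_d\theta$.

\begin{lemma}\label{IM}
After an arbitrarily small change of the instants $t_i$, there is $\Lambda_0>0$ such that, on each $[t_i-\Lambda_0,t_i]$, every function $z=Y_d\theta$ solves
\begin{equation}
z^{(p)}=\sum_{l=0}^{p-1}A_l(t)z^{(l)}, \label{exo}
\end{equation}
where the $A_l$ are smooth diagonal matrices determined by $Y_d$.
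\end{lemma}

\begin{proof}
Let $\upsilon$ be a row of $Y_d$ on a small open interval around $t_i$. Let $m\le p$ be the largest number such that $\upsilon,\dots,\upsilon^{(m-1)}$ are linearly independent at some point. On a subinterval they are independent everywhere, and by maximality $\upsilon^{(m)}$ is a smooth linear combination of them. Differentiate this relation $p-m$ times. Treat the rows in turn, shrinking the interval each time, and move $t_i$ into the final interval. The rank condition persists by continuity.
\end{proof}

We take $\Lambda_0<t_1/2$ and make these intervals disjoint.

\emph{The correction block.} Let $\ell=p+n+2$. In a normalized time $\sigma\in[0,\ell]$, consider
\begin{equation}
\bar ME''=\pi(\sigma)-u(\sigma)+\varrho(\sigma). \label{norm}
\end{equation}
Here $\bar M$ is an unknown constant matrix satisfying Property \ref{p1}, $\pi$ is an unknown vector polynomial of degree less than $p$, and $\varrho$ is a bounded perturbation. From a measurement $y$ of $E$, the block produces $u$ and an estimate $\hat\pi$ in three phases.
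\begin{enumerate}
\item On $[0,p+1)$ apply $u=0$. Let $Q$ be the polynomial of degree at most $p+1$ that interpolates $y(0),\dots,y(p+1)$. Let $\alpha$ be the largest norm of these samples.
\item For $i=1,\dots,n$, apply $u=\alpha\psi''(\sigma-p-i)\mathbf e_i$ on $[p+i,p+i+1)$. Here $\psi(x)=16x^2(1-x)^2$ and $\mathbf e_i$ is the $i$th unit vector. Let $S$ have columns $(Q-y)(p+i+\frac12)$, and set
\[
\hat M=[\Pi(S/\alpha)]^{-1},
\]
where $\Pi$ is the Frobenius projection onto the symmetric matrices between $m_2^{-1}I$ and $m_1^{-1}I$. If $\alpha=0$, set $\hat M=m_1I$.
\item On $[\ell-1,\ell)$ apply $u=\hat M(\beta Q)''$, where $\beta=3x^2-2x^3$ and $x=\sigma-\ell+1$. Return $\hat\pi=\hat MQ''$.
\end{enumerate}
The test pulses in the second phase are proportional to the measured error and vanish with it.

\begin{lemma}\label{block}
The maps $y\mapsto u$ and $y\mapsto\hat\pi$ are globally Lipschitz in the supremum norm and send zero to zero. Let
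\[
\Delta_0=\sup|\varrho|+\sup|y-E|,\qquad Z=\sup(|E|+|E'|+|E''|+|u|).
\]
There is $c_*\ge1$, depending only on $n,p,m_1,m_2$, such that
\begin{gather}
Z\le c_*\Bigl(|E(0)|+|E'(0)|+\sum_{l<p}|\pi^{(l)}(0)|+\Delta_0\Bigr), \label{b1}\\
|E(\ell)|+|E'(\ell)|+\sum_{l<p}|(\pi-\hat\pi)^{(l)}(\ell)|\le c_*\Delta_0. \label{b2}
\end{gather}
By causality, \eqref{b1} also holds on each initial part of the block.
\end{lemma}

The proof is in Appendix \ref{app}.

\emph{The schedule.} For a large $K$, now put
\[
L_0=0,\quad k_j=K\kappa(L_j),\quad h_j=1/k_j,\quad L_{j+1}=L_j+\tfrac12\ln k_j,\quad \epsilon_j=\exp(-L_j).
\]
Thus $\epsilon_{j+1}=h_j^{1/2}\epsilon_j$. By \eqref{growth}, $k_{j+1}\le(1+\ln k_j)^ak_j$. For large $K$ it follows that $L_{j+1}\ge L_j+1$, $k_{j+1}\le k_j^2$, and
\begin{equation}
\epsilon_{j+1}k_{j+1}^m\le\tfrac12\epsilon_jk_j^m,\qquad 0\le m\le p+1. \label{geo}
\end{equation}
Moreover,
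\[
\int_{L_j}^{L_{j+1}}\frac{dL}{K\kappa\ln(K\kappa)}\ge\frac{\ln k_j}{2k_{j+1}\ln k_{j+1}}\ge\frac{h_{j+1}}4 .
\]
Consequently $\Lambda\triangleq\ell\sum_jh_j\le\ell(1+4\mathcal I(\kappa))/K$, which is less than $\Lambda_0$ for large $K$.

We call the intervals $[t_i-\Lambda,t_i)$ \emph{windows} and the remaining intervals \emph{gaps}. A window is divided into blocks of lengths $\ell h_0,\ell h_1,\dots$. A gap is divided into equal blocks of length $\ell h$, with $h_0/2\le h\le h_0$.

\emph{The control law.} On a block with step $h$ that starts at $t'$, apply
\begin{equation}
\tau(t)=z(t)+h^{-2}u\bigl((t-t')/h\bigr). \label{law}
\end{equation}

In a gap, $z=Y_d\hat\theta$ and $\hat\pi$ is discarded. The block receives $y(t)-\phi_0(t)y(0)$, where $\phi_0$ is a smooth function with values in $[0,1]$ that equals one near zero and vanishes for $t\ge t_1/2$. This offset prevents an initial velocity peak.

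In a window, $z$ solves \eqref{exo} and starts with the same derivatives as $Y_d\theta_0$. The $j$th block receives $y$ projected onto the ball of radius $\epsilon_j$. At the end of that block,
\begin{equation}
z^{(l)}\ \leftarrow\ z^{(l)}+h_j^{-l-2}\hat\pi^{(l)}(\ell),\qquad 0\le l<p. \label{jump}
\end{equation}
By \eqref{geo}, these jumps are summable and $h_j^{-2}u\to0$, whatever the measurement is. The torque therefore has a left limit at $t_i$.

The history stack pairs the desired regressor with the recorded torque:
\[
\mathcal Y_i\triangleq Y_d(t_i),\qquad \mathcal U_i\triangleq\tau(t_i^-)=z(t_i^-).
\]
We set $\hat\theta=\theta_0$ for $t<t_N$ and
\begin{equation}
\hat\theta=\Bigl(\sum_i\mathcal Y_i^T\mathcal Y_i\Bigr)^{-1}\sum_i\mathcal Y_i^T\mathcal U_i\qquad\text{for }t\ge t_N. \label{est}
\end{equation}

\subsection{Stability Analysis}

\begin{theorem}\label{upper}
Let Assumption \ref{FE} hold and let $\mathcal I(\kappa)<\infty$. For each $R$ and all sufficiently large $K$, the position feedback controller \eqref{law}--\eqref{est} has the following properties. Here $L=\ln(1/s)$, and $c_K$ may depend on $K$.
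\begin{enumerate}
\item It is stable, with $C_0$ independent of $K$. For every admissible system, $e=\dot e=0$ and $\hat\theta=\theta$ for all $t\ge t_N$ in $J$.
\item It has profile $\kappa$, even if the velocity condition in Definition \ref{band} is dropped.
\item If two measurements differ by at most $s\le1$ at all times, the torques and estimates differ by at most $c_Ks(1+L)\kappa(L)^{p+1}$.
\item If $|y-e|\le s$ and $s$ is small enough, then $|e|+|\dot e|+|\theta-\hat\theta|\le c_Ks\,\kappa(L)^{p+1}$ for all $t\ge t_N$ in $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{One block.} Allow noise $|y-e|\le s$, and suppose that the projection of $y$ is inactive. We work up to the first time at which $|\dot e|$ reaches
\[
V\triangleq(4c_*+\sup|\dot\phi_0|)(R+1)+1,
\]
and show that there is no such time. The constants $c$ may depend on $V$. Let $D=Y_d\theta-z$, and let $\bar M$ be the inertia at the start $t'$ of the block. Then $|M(q)-\bar M|\le ch$ on the block.

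In a window put $E(\sigma)=e(t'+h\sigma)$, and let $X$ be the initial value of
\begin{equation}
|e|+h|\dot e|+\sum_{l<p}h^{l+2}|D^{(l)}|. \label{X}
\end{equation}
Let $\pi$ be the Taylor polynomial of degree $p-1$ of $h^2D(t'+h\sigma)$. Since $D$ solves \eqref{exo}, the Taylor remainder and its $\sigma$--derivatives up to order $p$ are bounded by $chX$. By \eqref{err}, equation \eqref{norm} holds with
\[
\varrho=(h^2D-\pi)+h^2\chi+(\bar M-M(q))E'',\qquad |\varrho|\le ch(X+Z).
\]
For small $h$, Lemma \ref{block} gives
\begin{equation}
Z\le2c_*(X+s),\qquad X^+\le chX+cs, \label{win}
\end{equation}
where $X^+$ is the value of \eqref{X} after the jump \eqref{jump}. Passing to the next, smaller step can only decrease \eqref{X}.

In a gap use $\bar e=e-\phi_0y(0)$ in place of $e$. Take $\pi=0$, and let $X$ be the initial value of $|\bar e|+h|\dot{\bar e}|$. Before $t_N$, the load and the offset add at most $ch^2(x_0+s)$ to $\varrho$. Hence
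\begin{equation}
Z\le2c_*(X+s+hx_0),\qquad X^+\le chX+ch^2x_0+cs. \label{gap}
\end{equation}
After $t_N$ the same bounds hold with $|\theta-\hat\theta|$ in place of $x_0$.

\emph{Part 1.} Let $s=0$. Initially $X\le hx_0$. By \eqref{gap} this bound persists through the first gap, where $|\dot{\bar e}|\le Z/h\le4c_*x_0$. The first window starts with $X_0\le ch_0^2x_0\le h_0x_0$. Since $ch_j\le h_j^{1/2}$, induction using \eqref{win} gives
\begin{equation}
X_j\le\epsilon_jh_0x_0,\qquad Z_j\le2c_*\epsilon_jh_0x_0. \label{decay}
\end{equation}
Take $K$ so large that $2c_*h_0(R+1)\le1/2$. Then the projection never becomes active. Also $|\dot e|\le k_jZ_j\le2c_*x_0$, because $\epsilon_jk_j\le k_0$. Thus $|\dot e|$ stays below $V$.

On the $j$th block, $|e|+|\dot e|+|D|\le c\epsilon_jk_j^2$, which tends to zero. Therefore
\[
e(t_1)=\dot e(t_1)=0,\qquad \mathcal U_1=\mathcal Y_1\theta .
\]
The argument repeats for each later gap and window, so \eqref{est} gives $\hat\theta=\theta$. After $t_N$ the zero error is an equilibrium. The same estimates give $|e|+|\dot e|\le C_0x_0$ with $C_0$ independent of $K$, and $|\tau|\le ck_0$. Solutions are unique because the torque in each phase is determined by samples already taken.

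\emph{Part 2.} Fix $s\le1$, put $k_s=K\kappa(L)$, and let $j_s$ be the last index with $\epsilon_j\ge s$. For two measurements at distance at most $s$, the outputs $u,\hat\pi$ of the $j$th window block differ by at most $c\min\{s,\epsilon_j\}$. For $j\le j_s$ we have $k_j\le k_s$. With $x=L_{j_s+1}-L>0$, \eqref{geo} and \eqref{growth}, we get for $m\le p+1$
\begin{equation}
\sum_{j>j_s}\epsilon_jk_j^m\le2s\exp(-x)(1+x)^{am}k_s^m\le csk_s^m. \label{tail}
\end{equation}
The terms $h^{-2}u$ therefore differ by at most $csk_s^2$, in windows and in gaps.

Suppose that the measurements coincide up to $t'$ and that $t-t'\le1/k_s$. The interval $[t',t]$ meets at most one window, and it contains at most one jump \eqref{jump} with $j\le j_s$. By \eqref{tail}, the differences between the jumps of $z^{(l)}$ in that interval sum to at most $csk_s^{l+2}$. A unit jump of $z^{(l)}$ changes $z$ by at most $c(t-t')^l$ within the interval. Hence $z$, and also \eqref{est}, change by at most $csk_s^2$. Definition \ref{band} holds with $K$ replaced by $cK$.

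\emph{Part 3.} Use the same estimates, but sum over all $j\le j_s$ in each of the $N$ windows. There are at most $1+L$ such indices.

\emph{Part 4.} For small $s$, \eqref{gap} shows that a window starts with $X_0\le h_0(R+1)$. Until the projection becomes active, \eqref{win} gives $X_j\le\epsilon_jh_0(R+1)+cs$. The measurements on that block are then bounded by $\epsilon_j/2+c's$ for a constant $c'\ge1$. Thus the projection is inactive before the first index $j'$ with $\epsilon_{j'}<2c's$.

At the end of block $j'-1$, the quantity \eqref{X} is at most $cs$, and $k_{j'-1}\le k_s$. At that instant,
\[
|e|+|\dot e|+\sum_{l<p}|D^{(l)}|\le csk_s^{p+1}.
\]
By \eqref{geo} and \eqref{tail}, the same bound holds for the sum of all later jumps and for all later terms $h_j^{-2}u$ in the window. Gronwall's inequality, applied to \eqref{exo} and \eqref{err}, carries the bound to $t_i$. Since $sk_s^{p+1}\to0$ as $s\to0$, the velocity stays below $V$ and the argument repeats in the next gap and window. Hence $|\mathcal U_i-\mathcal Y_i\theta|\le csk_s^{p+1}$ for all $i$. The claim follows from \eqref{est} and the version of \eqref{gap} valid after $t_N$.
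\end{proof}

Theorems \ref{lower} and \ref{upper} combine into the main result.

\begin{corollary}\label{iff}
Under Assumptions \ref{FE} and \ref{path}, with $J=[0,T]$, the following are equivalent for every profile $\kappa$.
\begin{enumerate}
\item $\mathcal I(\kappa)<\infty$.
\item Some stable controller with profile $\kappa$, together with some estimator, recovers $\theta$ exactly for every admissible system.
\item Some stable controller with profile $\kappa$ achieves $e(T)=0$ for every admissible system.
\end{enumerate}
The equivalence holds both for position feedback and for full state feedback.
\end{corollary}

\begin{remark}
For $\kappa=2(1+L)^a$, the condition is $a>1$. In the setting of Corollary \ref{iff}, no position feedback with modulus of continuity $s\ln^2(1/s)$ learns exactly. By part 3 of Theorem \ref{upper}, one with modulus $s\ln^b(1/s)$ does, for a finite $b$. Such a controller is H\"older continuous with every exponent below one.
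\end{remark}

\begin{remark}
The test \eqref{test} differs from the Osgood test $\int^\infty dL/\kappa<\infty$, which decides whether $\dot s=-s\kappa(\ln(1/s))$ reaches zero in finite time. For example, $\kappa=2(1+L)\ln(3+L)$ passes \eqref{test} and fails the Osgood test. The extra logarithm arises because the unknown dynamics change little during a time $1/k$. Feedback with memory can therefore reduce the error by a power of $k$ in that time.
\end{remark}

\subsection{Constant Bandwidth}

Fix $C_0$ at least as large as the constant in Theorem \ref{upper}. Let $\mathcal E(k)$ be the infimum of the worst case error $|\theta-\hat\theta(T)|$ over admissible systems. The infimum is taken over all estimators and all controllers that have constant bandwidth $k$ and are stable with constants $C_0$ and $\bar\tau=k^2$.

\begin{theorem}\label{fixed}
Under Assumptions \ref{FE} and \ref{path}, with $J=[0,T]$, there are $c_1,c_2>0$ such that, for all large $k$,
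\[
\exp(-c_1k\ln k)\le\mathcal E(k)\le\exp(-c_2k\ln k).
\]
The upper bound needs only Assumption \ref{FE}. It is attained by a Lipschitz controller that uses $O(k)$ position samples.
\end{theorem}

\begin{proof}
For the lower bound, repeat the proof of Theorem \ref{lower} with $h_j=h=\mu/k$ and $\rho_0=h^5$. Then $m\le Tk/\mu$ and $d=h^{35(m+1)}$. The two parameter vectors are at distance at least $cd^2$, and every estimator errs by at least half this distance for one of them.

For the upper bound, use \eqref{law} with $h_j=1/K$ and without projecting $y$. Let each window end at $t_i$ and consist of $B=\lfloor\Lambda_0K/\ell\rfloor$ blocks. Record as $\mathcal U_i$ the value of $z$ after the last jump. Estimate \eqref{decay} holds with $\epsilon_j=K^{-j/2}$, so
\[
|\mathcal U_i-\mathcal Y_i\theta|\le K^{1-B/2}x_0 .
\]
The proof of Theorem \ref{upper} gives stability with $|\tau|\le cK$, Lipschitz continuity, and constant bandwidth $c'K$, where $c'$ does not depend on $K$. Set $K=k/c'$.
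\end{proof}

\section{Conclusions}

A history stack that pairs desired regressors with recorded torques can be made exact from position measurements under an off--line rank condition. For the maneuvers covered by Assumption \ref{path}, the feedback this requires is characterized by the integral test \eqref{test}, and velocity measurements do not relax it. With a fixed bandwidth, parameter accuracy $\varepsilon$ requires, and is attained with, a bandwidth of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

The design is semi--global, and its exact version uses samples that accumulate at the recording instants. The lower bounds need three joints and a monotone coordinate. They concern controllers that must work for every model consistent with the desired regressor, and they do not apply when the exact regressor is known and used away from the desired path.

\appendices

\section{Proof of Bounds}\label{app}

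\subsection{Proof of Lemma \ref{response}}

Write $k=k(s_*)$ and $\Delta=q^f-q^{f'}$, and define
\[
\Xi(t)=\int_{T_0}^t(t-\sigma)|\ddot\Delta(\sigma)|\,d\sigma .
\]
Both $\Xi$ and $\dot\Xi$ are nondecreasing, with $|\Delta|\le\Xi$ and $|\dot\Delta|\le\dot\Xi$. We first show that
\begin{equation}
|\tau^f-\tau^{f'}|\le k^2(s_*+\Xi)+k\dot\Xi. \label{dtau}
\end{equation}
Let $S_0,S_1\le1$ be the suprema of $|\Delta|$ and $|\dot\Delta|$ up to time $t$. Take the least $s\ge\max\{s_*,S_0\}$ for which $sk(s)\ge S_1$. Then $s\le1$, $k(s)\le k$ and $2h\le1/k(s)$, so Definition \ref{band} applies. Either $s=\max\{s_*,S_0\}$ or $sk(s)=S_1$. In both cases $sk(s)^2$ is bounded by the right side of \eqref{dtau}.

The matrix $B(q)=M(q)^{-1}D\Psi(q)^T$ is bounded and $(c/\rho)$--Lipschitz. Since $\xi=0$ along $q^0$ on $I$,
\[
B(q^0)=\phi(q_1^0)M(q^0)^{-1}H,\qquad H=\begin{bmatrix}-g'(q_1^0)^T\\ I\end{bmatrix},
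\]
and $B(q^0)=0$ after $I$. Subtract the two equations of motion, using
\[
B(q^f)f-B(q^{f'})f'=B(q^0)(f-f')+[B(q^f)-B(q^0)](f-f')+[B(q^f)-B(q^{f'})]f'.
\]
By Property \ref{p2}, $\bar\tau\le k^2$ and \eqref{dtau}, we obtain $\ddot\Delta=-B(q^0)(f-f')+\mathcal R$, where
\[
|\mathcal R|\le c\bigl[k^2(s_*+\Xi)+k\dot\Xi+\rho^{-1}|q^f-q^0||f-f'|\bigr].
\]
Put $\Omega(t)=\int_{T_0}^t(t-\sigma)|\mathcal R|\,d\sigma$. Since $kh=\mu$ and $t-T_0\le2h$,
\begin{equation}
\Xi\le c\Gamma|f-f'|+\Omega,\qquad
\Omega\le c\mu(\Xi+s_*)+\frac{ch^2}{\rho}|f-f'|\sup_{[T_0,t]}|q^f-q^0|. \label{absorb}
\end{equation}

For $f'=0$ the last term is at most $ch^4\Xi$. For small $\mu$, absorbing the terms in $\Xi$ gives
\[
\sup_{[T_0,t]}|q^f-q^0|\le c\Gamma(t)|f|+s_*,
\]
which proves \eqref{resp1}. For general $f'$, this bounds the last term of \eqref{absorb} by $ch^4(\Gamma|f-f'|+s_*)$. Absorbing once more yields
\begin{equation}
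\Omega\le c\mu\,(\Gamma|f-f'|+s_*). \label{Om}
\end{equation}

Finally, $\nu_f-\nu_{f'}=\bar H^T\Delta$, where $\bar H$ is formed like $H$ from the mean slope of $\gamma$ between $q_1^f(t)$ and $q_1^{f'}(t)$. By \eqref{stable} and \eqref{mono}, that slope and $g'=\dot q^0_\perp/\dot q^0_1$ both lie within $c(r+h)$ of $\gamma'(q_{d,1}(T_0))$. Since $H^TM^{-1}H\ge m_2^{-1}I$, integrating $\ddot\Delta$ twice gives
\[
-(f-f')^T(\nu_f-\nu_{f'})\ge\bigl[m_2^{-1}-c(r+h)\bigr]\Gamma|f-f'|^2-c\Omega|f-f'|.
\]
Together with \eqref{Om}, this proves \eqref{resp2} when $r=C_0\epsilon$ and $\mu$ are small. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{block}}

The quantities $\alpha,Q,S$ are Lipschitz functions of $y$, and $\|Q\|\le c\alpha$ in any fixed norm on polynomials. It remains to show that $\hat MQ$ is Lipschitz. We use the Frobenius norm for matrices.

Let $U=\Pi(A)$ and $U'=\Pi(\lambda A)$, with $\lambda>0$. The projection inequalities give
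\[
\langle U',U'-U\rangle\le\lambda\langle A,U'-U\rangle\le\lambda\langle U,U'-U\rangle,
\]
so $\|U'-U\|\le|\lambda-1|\,\|U\|\le c|\lambda-1|$. For two measurements with $0<\alpha_2\le\alpha_1$, it follows that
\[
\|\hat M_1-\hat M_2\|\le c\,\frac{\|S_1-S_2\|+\alpha_1-\alpha_2}{\alpha_1}.
\]
Since $\|Q_2\|\le c\alpha_1$,
\[
\|\hat M_1Q_1-\hat M_2Q_2\|\le c\bigl(\|Q_1-Q_2\|+\|S_1-S_2\|+|\alpha_1-\alpha_2|\bigr).
\]
If $\alpha_2=0$, then $Q_2=0$ and this bound is immediate. Hence $u$ and $\hat\pi$ are Lipschitz in $y$.

The input in each phase depends only on samples from earlier phases, and $E$ is found by integrating \eqref{norm} twice. Proceeding phase by phase, $(E,E',E'',u,\hat\pi)$ is a Lipschitz function of $(E(0),E'(0),\pi,\varrho,y-E)$, uniformly in $\bar M$. Comparison with zero data gives \eqref{b1}.

For \eqref{b2}, it now suffices to show that its left side vanishes when $\Delta_0=0$. In that case $E=Q$ in the first phase, and $\pi=\bar MQ''$. If $\alpha=0$, all signals vanish. Otherwise, $E=Q-\alpha\psi\bar M^{-1}\mathbf e_i$ during the $i$th pulse. Hence $S=\alpha\bar M^{-1}$, so $\hat M=\bar M$ and $\hat\pi=\pi$. In the last phase $E=(1-\beta)Q$, which vanishes at $\sigma=\ell$ together with its derivative. \hfill$\blacksquare$

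\end{document}
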